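# Stability and justified envy-freeness in random hedonic games with fixed-size coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partitions of $n$ agents with additively separable preferences into coalitions of a fixed size $k$. All valuations are drawn independently from a uniform distribution or, more generally, from one atomless distribution that is bounded above and satisfies a doubling condition at its maximum. For $k=2$ this is the random Stable Roommates problem, which is known to have a solution with probability tending to $0$.

We prove that for every fixed $k\ge3$ a stable partition exists with probability tending to $1$. A justified envy-free partition therefore also exists with probability tending to $1$, whereas an envy-free partition exists with probability tending to $0$. For these distributions, this answers a question of McKay, Cseh and Manlove. If agents instead order their coalitions independently and uniformly at random, we show that a stable partition exists with probability at least $0.75$ for every fixed $k\ge3$ and all large $n$ divisible by $k$.

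## 1 Introduction

### 1.1 Background and motivation

Suppose that agents are to be divided into teams of size $k$, and that each agent judges a team by adding up its valuations of the other members. A partition is *stable* if no $k$ agents would all rather form a team together. A weaker requirement is the absence of *justified envy*: nobody wants the place of another agent whose teammates would all welcome the exchange.

McKay, Cseh and Manlove [11] showed that for $k=3$ even the weaker requirement can be impossible to meet, and that the existence problem is NP-complete. Their constructions are highly structured, and one of them was found only by computer search. They asked how likely a random game is to admit a partition into triples without envy, weakly justified envy, or justified envy. The underlying issue is whether non-existence is typical or exceptional.

The case $k=2$ suggests that it is typical. For pairs, stability and justified envy-freeness coincide, and Chin and Michelen [5] recently proved that a random instance is solvable with probability tending to $0$. We show that pairs are the exception.

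### 1.2 Preliminaries

Throughout, $k\ge3$ is fixed and the number $n$ of agents tends to infinity through multiples of $k$. We write *whp* for "with probability tending to $1$". The notation $\tilde O$ hides powers of $\log n$.

A *coalition* is a set of $k$ agents, and all partitions are into coalitions. In an *additively separable hedonic game* (ASHG), agent $i$ has a real valuation $v_i(j)$ of every other agent $j$. Its utility in a coalition $T$ is $\sum_{j\in T\setminus\{i\}}v_i(j)$. A coalition *blocks* a partition if it gives all its members greater utility. A partition is *stable* if no coalition blocks it.

Agent $i$ *envies* an agent $j$ in another coalition if taking the place of $j$ would raise the utility of $i$. The envy is *justified* (j-envy) if every partner $l$ of $j$ has $v_l(i)>v_l(j)$, and *weakly justified* (wj-envy) if these inequalities hold weakly. Justified envy yields a blocking coalition, so stable partitions are j-envy-free.

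Call a distribution *regular* if it is atomless, its support has a finite maximum $v^*$, and $F(t)=\Pr(v^*-v\le t)$ satisfies $F(2t)\le CF(t)$ for some $C$ and all $t>0$. All uniform and beta distributions are regular. In a *random ASHG*, the $n(n-1)$ valuations are independent with a fixed regular distribution.

Let $q$ be the root in $(0,1)$ of $q^k-2q+1=0$, and put
$$\sigma=q^{k-1},\qquad \rho=(k-1)q^k .$$
By convexity, the only positive roots are $q$ and $1$, both are simple, and
$$1-\rho=q(2-kq^{k-1})>0.$$
Also $q=1/(2-\sigma)$. For $k=3$ we have $q=(\sqrt5-1)/2$ and $\rho=0.472\ldots$

We use standard tail bounds, Harris's inequality and the method of factorial moments [9]. We also use the *Mecke formula* [10]: the expectation of a sum over tuples of distinct points of a Poisson process is obtained by integrating the tuple against the intensity, with the remaining points distributed as the original process.

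### 1.3 Our contribution

Table 1 lists our results. The main one is Theorem 4.7, that a random ASHG has a stable partition whp. The proof is not algorithmic.

| preferences | size | solution concept | probability of existence | shown in |
|---|---|---|---|---|
| random ASHG | $2$ | stable | $\to0$ | [5] |
| random ASHG | fixed $k\ge3$ | envy-free | $\to0$ | Thm. 2.1 |
| random ASHG | fixed $k\ge3$ | wj-envy-free, j-envy-free | $\to1$ | Thm. 4.7 |
| random ASHG | fixed $k\ge3$ | stable | $\to1$ | Thm. 4.7 |
| independent uniform orders of coalitions | fixed $k\ge3$ | stable | $\liminf>0.75$ | Thm. 3.6 |

*Table 1. A random ASHG has independent valuations from a regular distribution.*

The mechanism is as follows. When coalitions are ranked independently, a second moment calculation is governed by the roots of $q^k-2q+1$. These merge when $k=2$. For $k\ge3$ they are distinct, and the second moment stays bounded. Additivity then creates many pairs of good coalitions that overlap. Such pairs can be resolved in different ways, and each way gives a further opportunity for a stable partition.

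#### 1.3.1 Structure of the paper

Section 2 deals with envy-freeness. Section 3 counts stable partitions in a model with independent ranks, into which many small fixed structures may be inserted. Section 4 reduces a random ASHG to that model and proves the main theorem. Section 5 gives open problems. One asymptotic calculation is deferred to Appendix A.

### 1.4 Related work

#### 1.4.1 Coalitions of fixed size

Ng and Hirschberg [13] proved that the existence of a stable partition into triples is NP-complete for arbitrary preferences. McKay and Manlove [12] proved the same for binary additive valuations, and showed that symmetric binary valuations guarantee existence. Justified envy was studied for unrestricted coalition sizes by Barrot and Yokoo [2], and for triples in [11].

#### 1.4.2 Random preferences

For pairs, Pittel [14] showed that the number of stable matchings has mean tending to $e^{1/2}$ and variance of order $\sqrt n$. Pittel and Irving [16] bounded the probability of existence away from $1$, and Chin and Michelen [5] bounded it by $n^{-1/17}$.

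For the different model of several sides with cyclic preferences, see Escamocher and O'Sullivan [7] and Pittel's estimates of the expected number of solutions [15]. Bullinger and Kraiczy [4] studied deviations by single agents in random ASHGs without size constraints. We know of no earlier asymptotic existence result for our model with $k\ge3$.

#### 1.4.3 Techniques

Integrating over the ranks that agents receive follows Pittel [14]. Conditioning on short cycles is an idea of Robinson and Wormald [18]. Our comparison of cliques with independent hyperedges is modelled on the couplings of Riordan [17] and Heckel [8]. We need a two-sided comparison because stability is not monotone. Lemma 3.1 is Demange's argument [6], and Lemma 4.5 uses the two-copy method of Aldous and Bandyopadhyay [1].

## 2 Envy-freeness

A union bound settles the strongest notion of envy-freeness.

**Theorem 2.1.** *Whp a random ASHG has no envy-free partition.*

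*Proof.* Fix a partition and an agent $i$. The partners of $i$, and $k-1$ chosen members of each other coalition, form $n/k$ disjoint sets. Their values to $i$ are independent, identically distributed and atomless. So $i$ is free of envy with probability at most $k/n$, independently of the other agents. There are at most $n^{n-n/k}$ partitions, and $k^nn^{-n/k}\to0$. ∎

## 3 Stability with independent ranks

We first define an auxiliary model (Section 3.1) and count its solutions (Section 3.2). We then account for short cycles (Section 3.3) and give a first application (Section 3.4). Smaller ranks are better, and $\Lambda$ denotes a cutoff of order $\log^2n$.

### 3.1 Networks

A *hyperedge* is an unordered $k$-tuple of *ends*, each consisting of an agent and a rank in $(0,\infty)$. Its *height* is its largest rank. It *blocks* a vector $x$ if each of its ends $(i,r)$ has $r<x_i$.

Take a Poisson process of ordered $k$-tuples of ends with intensity $1/(kn^{k-1})$, and forget the order. Call the result $\Pi$. On any $k$ distinct agents, its rank vectors have density
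$$\omega=(k-1)!/n^{k-1}.$$
A hyperedge may repeat an agent. Such a hyperedge can block, but is never used in a partition.

A *network* consists of a set $\Sigma$ of $\tilde O(n^{2/k})$ *special* agents, some of which are *ports*, and a fixed finite set $\mathcal H$ of hyperedges on $\Sigma$. The other agents are *ordinary*. They form a set $O$ of size $m$.

The set $\Sigma$ is divided into *cells*, and each member of $\mathcal H$ lies in one cell. Cells have bounded size, apart from one *exceptional* cell of size $\tilde O(1)$. The random part of the network consists of the hyperedges of $\Pi$ that have all their ends in $O$ (*ordinary hyperedges*), or one end at a port and all others in $O$.

An *input* $z$ assigns a positive number to each port and $\infty$ to every other special agent. It represents the agents' outside options. Consider a subset of $\mathcal H$ in which no agent occurs twice and every special agent other than a port occurs. Let $x_v$ be the rank of $v$ in this subset, or $z_v$ if $v$ is uncovered. The subset is a *local solution* if $x\le z$ and no member of $\mathcal H$ blocks $x$.

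Call a hyperedge *alive* if it blocks $z$. Hyperedges that are not alive can be ignored when constructing a local solution.

**Lemma 3.1.** *Suppose every member of $\mathcal H$ has $k$ distinct agents, which form a connected set in a rooted forest. Working up from the leaves, let $o(v)$ be the minimum of $z_v$ and the ranks $r_v(T)$, over those $T\in\mathcal H$ with top agent $v$ and with $r_w(T)<o(w)$ for all other $w\in T$. If every $o(v)$ is finite, there is a local solution in which each root $v$ has $x_v=o(v)$.*

*Proof.* Work down from the roots. Each agent not yet covered takes an option attaining $o(v)$. By connectedness, the chosen hyperedges are disjoint. Every agent ends with $x_v\le o(v)$. A blocking hyperedge would contradict the definition of $o$ at its top agent. ∎

A *rule* $\varphi$ measurably chooses a local solution in each cell, as a function of the inputs of that cell. It may be undefined for some inputs of the exceptional cell.

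Let $M$ be a set of random hyperedges of the network in which each ordinary agent $i$ occurs exactly once, with rank $x_i$. An *offer* to a port $v$ is a random hyperedge at $v$ whose ordinary ends $(i,r)$ all have $r\le x_i$. Let $z_v$ be the least rank of $v$ in an offer. We call $M$ a *$\varphi$-solution* if:

- no ordinary hyperedge blocks $x$;
- $\varphi(z)$ is defined; and
- the members of $M$ that meet $\Sigma$ are precisely the best offers to the ports left uncovered by $\varphi(z)$.

Then $M\cup\varphi(z)$ is a partition that no hyperedge of the network blocks. Let $X_\varphi$ be the number of $\varphi$-solutions.

A *standard pair* is $(\min(E_0,E_1),\min(E_0,E_2))$, where $E_0,E_1,E_2$ are independent exponentials with rates $\sigma,1-\sigma,1-\sigma$. Each coordinate is exponential with mean $1$, and their minimum is exponential with mean $q$. Let $\varphi,\psi$ be rules with the same domain. With independent standard pairs $(z_v,z'_v)$ at the ports, put
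$$W_1=\Pr(\varphi(z)\text{ is defined}),\qquad W_2=\Pr(\varphi(z)\text{ and }\psi(z')\text{ are defined}).$$

### 3.2 Counting solutions

Let $M$ be a $\varphi$-solution and $M'$ a $\psi$-solution, with rank vectors $x,y$ on $O$. Their *parameters* are
$$u=\frac1n\sum_i\min(x_i,y_i),\qquad \alpha=\frac1n\sum_i(x_i-y_i)^+,\qquad \beta=\frac1n\sum_i(y_i-x_i)^+ .$$

We count such pairs by means of the following *experiment*. Take disjoint intervals $U,A,B$ of lengths $u,\alpha,\beta$. Generate ordinary hyperedges as a Poisson process of intensity $n/k$ on $(U\cup A)^k\cup(U\cup B)^k$. Independently, give each port a Poisson process of offers, with unit intensity on
$$(0,\infty)\times\big((U\cup A)^{k-1}\cup(U\cup B)^{k-1}\big).$$
The first coordinate is the port's rank. Coordinates in $U,A,B$ are called ends, and the *type* of a hyperedge or offer records how many lie in each interval.

Let $z_v$ be the best rank of an offer to $v$ with all ends in $U\cup A$. The *first selection* consists of all ordinary hyperedges in $(U\cup A)^k$, together with the offers attaining $z_v$ at ports left uncovered by $\varphi(z)$. Define $z'$ and the *second selection* in the same way from $U\cup B$ and $\psi$. An undefined rule selects nothing in the exceptional cell.

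Let $V_1,V_2$ count the ends in the two selections. Let $V_3,a,b$ count the ends of their union that lie in $U,A,B$ respectively. Let $\mathcal E$ be the event that both rules are defined and $V=(m,m,m)$.

**Lemma 3.2.** *For $\alpha,\beta>0$, the expected number of pairs $(M,M')$ has density*
$$m\,\mathbb E[ab;\mathcal E]\,\frac{du\,d\alpha\,d\beta}{u\alpha\beta}.\tag{1}$$
*For $\alpha=0$ omit $a\,d\alpha/\alpha$, and for $\beta=0$ omit $b\,d\beta/\beta$. Taking $\varphi=\psi$ and $\alpha=\beta=0$ counts single solutions.*

*Under this counting measure, condition on the parameters, the numbers of each type, and the types and ranks of the best offers. The ends are then attached to agents uniformly among the consistent arrangements. The vectors $\min(x,y)$, $(x-y)^+$ and $(y-x)^+$ are independent and uniform on the corresponding simplices. The remaining ordinary hyperedges form the original Poisson process, restricted to those that block neither $x$ nor $y$.*

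*Proof.* Label an end of $M\cup M'$ at $i\in O$ by $U$ if its rank is $\min(x_i,y_i)$, by $A$ if its rank is $x_i>y_i$, and by $B$ if its rank is $y_i>x_i$. Almost surely $x_i=y_i$ only when $i$ has the same hyperedge in both solutions.

Each ordinary agent therefore has one $U$-end. The $A$-ends sit at the agents whose $U$-end belongs only to $M'$, and symmetrically for $B$. These numerical constraints say exactly that $V=(m,m,m)$. An ordinary hyperedge with only $U$-ends belongs to both solutions, since otherwise it would block one of them.

Apply the Mecke formula to $M\cup M'$. Concatenating the intervals $(0,\min(x_i,y_i))$, $(y_i,x_i)$ and $(x_i,y_i)$ over $i$, and scaling by $1/n$, gives $U$, $A$ and $B$. No other ordinary hyperedge may block $x$ or $y$. This has probability $\exp(-\sum_t\lambda_t)$, where $\lambda_t$ is the mean number of ordinary hyperedges of type $t$ in the experiment. The other offers are distributed as in the experiment. For a member of $M\cup M'$ at a port, the labels determine for which solutions it is an offer, again as in the experiment.

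Fix the number $h_t$ of ordinary hyperedges of each type, and the selected offers. There are $m!\,a!\,b!$ ways to attach their ends to agents. This must be divided by $\prod_t h_t!$ and by the number of permutations of equally labelled ends within hyperedges. Each hyperedge has density $\omega$. The ranks fill three simplices, of total volume
$$\frac{(nu)^m(n\alpha)^a(n\beta)^b}{(m-1)!\,(a-1)!\,(b-1)!}\,\frac{du\,d\alpha\,d\beta}{u\alpha\beta}.$$

Assign to each end its factor $nu$, $n\alpha$ or $n\beta$. The factors belonging to one hyperedge then multiply to the intensity of its type in the experiment. Thus the ordinary hyperedges contribute $\prod_te^{-\lambda_t}\lambda_t^{h_t}/h_t!$, the ports contribute their law in the experiment, and the factor left over is $mab/(u\alpha\beta)$.

The degenerate cases simply have fewer simplices. The integrand depends neither on the attachment nor on the position in the simplices, which gives the second assertion. ∎

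The following estimates are proved in Appendix A. They hold for every sequence of networks and rules, and hence uniformly.

**Lemma 3.3.**

(a) *$\mathbb EX_\varphi=W_1+o(1)$. Apart from a contribution $o(1)$, we have $u=1+o(1)$ and all inputs at ports are at most $\Lambda$.*

(b) *The expected number of pairs with $\alpha=\beta=0$ is at most*
$$\sup\Pr(\varphi(z)\text{ and }\psi(z)\text{ leave the same ports uncovered})+o(1),$$
*where the supremum is over independent exponential inputs with a common rate in $[1/2,2]$.*

(c) *The expected number of other pairs is $W_2/(1-\rho)+o(1)$. Apart from a contribution $o(1)$, we have $(u,\alpha,\beta)=(q,1-q,1-q)+o(1)$ and $h_t=(1+o(1))\lambda_t$ for every type $t$.*

### 3.3 Short cycles

We next show that the factor $1/(1-\rho)$ is entirely due to short cycles.

A *cycle* of length $\ell\ge2$ consists of $\ell$ hyperedges joined cyclically at $\ell$ junction agents, with no other repetition of agents. A cycle of length $1$ is a hyperedge on exactly $k-1$ distinct agents. Counting placements shows that the rank vectors of $\ell$-cycles have limiting intensity $\lambda$ equal to $(k-1)^\ell/(2\ell)$ times Lebesgue measure.

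Fix $L$ and $h$. Call a cycle *low* if it has length at most $L$ and all ranks at most $h$. Let $Y$ count the low cycles of ordinary hyperedges. Let $\nu_C(z)$ be the number of local solutions of a cycle $C$ when all its agents are ports. Integrating over low cycles, with independent standard pairs as inputs, define
$$\mu_0=\int d\lambda,\qquad\mu_1=\int\mathbb E\,\nu_C(z)\,d\lambda,\qquad\mu_2=\int\mathbb E\,\nu_C(z)\nu_C(z')\,d\lambda .$$

**Lemma 3.4.** *As $h\to\infty$, we have $\mu_2-2\mu_1+\mu_0\to\sum_{\ell\le L}\rho^\ell/\ell$. If $L=1$, then also $\mu_0-\mu_1\to k-1$.*

*Proof.* At each junction draw an arrow from the better end to the worse end. Let $\chi_C(z)$ indicate that all hyperedges are alive and that the arrows run consistently around $C$.

If $\chi_C(z)=0$, the arrows between alive hyperedges are acyclic, and following them determines a unique local solution. If $\chi_C(z)=1$, a local solution must take alternate hyperedges. Hence $\nu_C=1+(-1)^\ell\chi_C$ almost surely.

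For independent exponential inputs of mean $t$, integrating out the ranks gives $\mathbb Ez^2/2=t^2$ at each junction and $t$ at every other agent. There are two directions, so
$$\int_{\ell\text{-cycles}}\mathbb E\chi_C\,d\lambda=\frac{((k-1)t^k)^\ell}{\ell}.$$
Taking $t=1$ gives the second claim. For the first, note that $(\nu_C(z)-1)(\nu_C(z')-1)=\chi_C(\min(z,z'))$ and take $t=q$. ∎

Call a hyperedge *doubtful* if it has the greatest height in some cycle of length between $2$ and $k+1$. In a network, only cycles of ordinary hyperedges are considered.

**Lemma 3.5.** *We have $\Pr(Y=0)\to e^{-\mu_0}$. Moreover:*

(a) *$\mathbb E[X_\varphi;Y=0]=W_1e^{-\mu_1}+o(1)$, and solutions with a rank above $\Lambda$ contribute $o(1)$.*

(b) *If $L\ge k+1$, solutions containing a doubtful hyperedge contribute at most $\kappa(h)W_1e^{-\mu_1}+o(1)$ to this expectation, where $\kappa(h)\to0$ as $h\to\infty$.*

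(c) *Pairs with $\alpha+\beta>0$ contribute $W_2e^{-\mu_2}/(1-\rho)+o(1)$ to $\mathbb E[X_\varphi X_\psi;Y=0]$.*

*Proof.* We use the conditional laws in Lemma 3.2, for the typical outcomes identified in Lemma 3.3. We compute the intensity of a cycle $C$ relative to its intensity in $\Pi$.

*One solution.* The ranks of boundedly many agents converge in density to independent exponentials of mean $1$. Any $k$ given agents form a member of $M$ with probability $(1+o(1))\omega$.

Prescribe $C\cap M$. A covered agent contributes the factor $e^{-x_i}=\Pr(z_i>x_i)$. Each other agent has an exponential rank, and no hyperedge of $C$ may block. The relative intensity therefore tends to the probability that the prescribed set is a local solution. Summing over the prescribed sets gives $\mathbb E\nu_C(z)$.

*Two solutions.* Now $(x_i,y_i)$ converges to a standard pair. Put $\Phi(x,y)=\Pr(z>x,z'>y)$, which equals $e^{-(1-\sigma)x-y}$ for $x\le y$. A standard pair has density $(1-\sigma)\Phi$ off the diagonal and $\sigma\Phi$ along it.

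The proportions of agents with $x_i=y_i$, $x_i<y_i$ and $x_i>y_i$ tend to $q^k$, $1-q$ and $1-q$. There are asymptotically $\frac nk\binom kjq^j(1-q)^{k-j}$ members of $M$ with $j$ ends labelled $U$. So $k$ given agents of the appropriate kinds form a shared hyperedge with probability $(1+o(1))\omega\sigma^{-k}$. They form an unshared one with $j<k$ ends labelled $U$ with probability $(1+o(1))\omega(1-\sigma)^{-j}$. Assign these extra factors to the $U$-ends.

Prescribe $C\cap M$ and $C\cap M'$. An agent then has the following weight.

- If both sets cover it, the weight is $\Phi(x,y)$.
- If only the first covers it, the weight is $\Phi$ for $x<y$ and $(1-\sigma)\Phi$ for $x>y$. In both cases this is $-\partial_y\Phi$, the density of $\{z>x,\ z'=y\}$. The opposite case is symmetric.
- If neither covers it, the weight is the law of a standard pair.

Imposing that nothing in $C$ blocks $x$ or $y$, we obtain the probability that the prescribed sets are local solutions for $z$ and $z'$. Summing gives $\mathbb E\nu_C(z)\nu_C(z')$.

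*Poisson limits.* These calculations factorise over disjoint cycles. A connected union of two or more distinct cycles with $e$ hyperedges has fewer than $(k-1)e$ agents. Each placement has probability $O(\omega^e)$, so such unions are negligible. By factorial moments, $Y$ is asymptotically Poisson with mean $\mu_0$, $\mu_1$ or $\mu_2$ under the three laws. For one solution, also $\Pr(x_i>t)\le e^{-t/2}$. This proves everything except (b).

For (b), let $Y'$ count the cycles of length $2,\dots,k+1$ whose highest hyperedge lies in $M$ and has height above $h$. Those with height in $[t,t+1]$ have expected number $O(t^{O(1)}e^{-t/2})$, uniformly in $n$. We may therefore truncate the height and repeat the calculation. It shows that $Y$ and $Y'$ are asymptotically independent Poisson variables. The mean of $Y'$ is at most $\kappa(h)=2\int e^{-\mathrm{height}}\,d\lambda$, taken over these lengths and heights, and this tends to $0$. ∎

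### 3.4 Unrestricted preferences

**Theorem 3.6.** *Fix $k\ge3$. Suppose each agent independently orders the coalitions containing it uniformly at random. Then a stable partition exists with probability at least*
$$\left(e^{1-k}+\frac{e^{-\rho}}{1-\rho}\right)^{-1}-o(1).$$
*The constant exceeds $0.75$, and tends to $1$ as $k\to\infty$.*

*Proof.* Generate the orders by independent ranks uniform on $[0,\omega^{-1/k}]$. The coalitions of height at most $\Lambda$ can be coupled to agree whp with the hyperedges of $\Pi$ that have height at most $\Lambda$ and repeat no agent.

Take $\Sigma=\varnothing$ and $L=1$, so that $Y$ is independent of these hyperedges. Pairs with $\alpha=\beta=0$ are now pairs of equal solutions. By Lemma 3.5 and the Cauchy–Schwarz inequality, conditional on $Y=0$ there is a solution with all ranks at most $\Lambda$ with probability at least
$$\frac{e^{\mu_0-2\mu_1}}{e^{-\mu_1}+e^{-\mu_2}/(1-\rho)}-o(1).$$
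Let $h\to\infty$ and apply Lemma 3.4.

For $k=3$ the constant is $0.759\ldots$ Since $q+\dots+q^{k-1}=1$, we have $\rho\le(k-1)((\sqrt5-1)/2)^k$. This bound decreases to $0$ for $k\ge3$, which gives the last sentence. ∎

## 4 Stability and justified envy-freeness with additive preferences

In an ASHG, coalitions sharing two agents have dependent ranks. We isolate this dependence in Section 4.1 and replace everything else by $\Pi$ in Section 4.2. Section 4.3 provides a way to neutralise a bounded number of obstacles. Section 4.4 completes the proof.

### 4.1 Clusters

Call $d_{ij}=v^*-v_i(j)$ a *cost*, and let $G$ be the distribution function of a sum of $k-1$ costs. Since $F(t/k)^{k-1}\le G(t)\le F(t)^{k-1}$, regularity gives $G(t)=\Theta(F(t)^{k-1})$.

Choose $\tau$ with $G(\tau)=n^{-(k-1)/k}\log^2n$. Let $\Gamma$ be the graph joining $i$ and $j$ when $d_{ij},d_{ji}\le\tau$. Its edges are independent, with probability $p=F(\tau)^2=\tilde O(n^{-2/k})$. By a *clique* we always mean one with $k$ agents.

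Put $\gamma(t)=(t-1)(k-t)/k$. For $2\le t<k$ we have $\gamma(t)\ge(k-2)/k\ge1/3$. Define
$$\xi=\sum_{t=2}^{k-1}\binom kt\binom{n-k}{k-t}p^{\binom k2-\binom t2}=\tilde O(n^{-1/3}),\qquad c=\left(\frac{1-\xi}{\omega}\right)^{1/k}.$$
The rank of $i$ in a coalition $T$ is
$$r_i(T)=c\,G\Big(\sum_{j\in T\setminus\{i\}}d_{ij}\Big),$$
and we take $\Lambda=cG(\tau)$.

Almost surely, ranks represent the preferences, and every coalition of height at most $\Lambda$ is a clique of $\Gamma$. For a fixed coalition, the $k$ ranks are independent and uniform on $[0,c]$.

More generally, let $cG(\tau_t)=t$. In a coalition of height at most $t$, all costs are at most $\tau_t$. For a given pair,
$$\Pr(d_{ij},d_{ji}\le\tau_t)=O\big(t^{2/(k-1)}n^{-2/k}\big).\tag{2}$$

The *exponent* of a graph with $v$ vertices and $e$ edges is $v-2e/k$. A fixed graph of exponent $\iota$ has $\tilde O(n^\iota)$ copies in $\Gamma$ in expectation. The exponent of a family of cliques is that of its union. A single clique has exponent $1$.

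Call a family of cliques *linked* if it is connected under the relation of sharing an edge. A *cluster* is a maximal linked family of at least two cliques of $\Gamma$. It is *tame* if its exponent is positive and *wild* if its exponent is zero. Let $\mathcal C$ be the set of all cliques in clusters, with their ranks.

A *switch* is a cluster of two cliques, both of height at most $1$, that share exactly two agents, where these two agents prefer different cliques.

**Lemma 4.1.**

(a) *A linked family of at least two cliques has exponent at most $2/k$. With at least three cliques, its exponent is at most $1/3$ if $k=3$ and at most $0$ otherwise. If its exponent is positive, its cliques have a common agent.*

(b) *Whp every cluster is tame or wild and has at most $4k$ agents. There are $\tilde O(n^{2/k})$ clusters, $\tilde O(1)$ wild clusters and $\Omega(n^{2/k})$ switches.*

*Proof.* Add the cliques one at a time, each sharing an edge with an earlier one. A clique with $t<k$ old agents lowers the exponent by at least $\gamma(t)$. A clique with no new agent but a new edge lowers it by at least $2/k$. The union of two cliques contains no third clique. The numerical bounds follow.

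A linked family of positive exponent with more than two cliques must therefore have $k=3$, and its third triangle must bring a new agent. These three triangles have a common agent. Their union contains no fourth triangle, so a further triangle would make the exponent nonpositive. This proves (a).

Four steps that bring new agents make the exponent negative. Markov's inequality now gives all of (b) except the number of switches.

Consider pairs of cliques that share exactly two agents and have all costs at most $\tau_1/k$. Given these conditions, the shared agents disagree with probability $1/2$. The expected number of such disagreeing pairs is $\Theta(n^{2/k})$. Every nonempty subgraph of such a pair has positive exponent, so Chebyshev's inequality gives concentration. By (a), whp only $o(n^{2/k})$ of them lie in larger clusters. ∎

The *level* of a wild cluster is the least $t$ such that its cliques of height at most $t$ cover all its edges.

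**Lemma 4.2.** *For every $\varepsilon>0$ there are $h_1,K_1,\eta_1>0$ such that the following hold with probability at least $1-\varepsilon-o(1)$.*

(a) *The wild clusters of level at most $h_1$ contain at most $K_1$ agents in total, and no clique of height at most $\eta_1$.*

(b) *Restrict the other wild clusters to their cliques of height at most $\Lambda$, and give their agents independent exponential inputs of mean $1$. With conditional probability at least $1-\varepsilon$, they all have local solutions.*

*Proof.* We may consider only clusters with at most $4k$ agents. By (2), the expected number of wild clusters of level at most $t$ is bounded by a polynomial in $t$. For fixed $t$, the expected number that also contain a clique of height at most $\eta$ is $O(\eta^k)$. This gives (a) for any fixed $h_1$.

Suppose the alive cliques of a wild cluster miss one of its edges. Then every nonempty subfamily of them has positive exponent, because completing it to the cluster strictly lowers the exponent. So each maximal linked subfamily has a common agent. These subfamilies cannot be joined in a cycle through shared agents, since such a union has exponent at most $0$. Replacing each by a star centred at a common agent gives a forest, and Lemma 3.1 gives a local solution.

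Thus failure requires an alive clique whose height is at least the level. This has probability $O(e^{-\mathrm{level}})$. The expected sum of these bounds over levels above $h_1$ tends to $0$ as $h_1\to\infty$, uniformly in $n$. Markov's inequality gives (b). ∎

### 4.2 Coupling with independent ranks

Let $\Pi$ be independent of $\mathcal C$, and let $\Pi_\Lambda$ be its part of height at most $\Lambda$. A *piece* is a cluster or a hyperedge of $\Pi_\Lambda$. Fix a set $S_0$ of boundedly many agents.

The *load* of a connected family of pieces is the sum of the following:

- $1$ for each independent cycle in the incidence multigraph of its pieces and agents;
- $1$ for each wild cluster and each agent of $S_0$ that it contains;
- $1/3$ for each tame cluster.

**Lemma 4.3.** *For fixed $D$, whp every connected family of at most $D$ pieces has load at most $1$, and only $o(n^{2/k})$ such families contain two clusters.*

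*Proof.* Give hyperedges exponent $1$. Consider a shape with $g$ independent cycles, $j$ agents of $S_0$, and pieces of exponents $\iota_1,\iota_2,\dots$ Distinct clusters have disjoint edge sets, so its expected number of copies is
$$\tilde O\big(n^{1-g-j-\sum_i(1-\iota_i)}\big).$$
There are boundedly many shapes, and Lemma 4.1 gives the first claim. With two clusters the bound is $\tilde O(n^{4/k-1})$, which gives the second. ∎

**Lemma 4.4.** *The game can be coupled with a process $\Pi$, independent of $\mathcal C$, so that whp the following holds. The coalitions of height at most $\Lambda$ outside $\mathcal C$, with their ranks, are obtained from $\Pi_\Lambda$ by deleting the hyperedges that repeat an agent and some doubtful hyperedges.*

*Proof.* Condition on $\mathcal C$. We may assume that it satisfies Lemma 4.1(b) and that each agent lies in at most three clusters.

Given $\Gamma$, the cliques outside $\mathcal C$ have independent rank vectors, since they share no edge with any other clique. We may therefore give every $k$-set in advance an independent *mark*, with the law of the rank vector of a clique. We use the mark as its rank vector if the set turns out to be a clique outside $\mathcal C$.

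Examine the sets outside $\mathcal C$ whose marks have height at most $\Lambda$, in increasing order of height, and reveal whether each is a clique. Let $K$ be the union of the cliques known so far. The pairs outside $K$ have a product law conditioned on a decreasing event: no clique outside $\mathcal C$ shares an edge with another clique, and no rejected set is a clique. By Harris's inequality, any $e$ given pairs outside $K$ are all edges with probability at most $p^e$.

Put $\pi_0=p^{\binom k2}$. Assume for now that $K$ has maximum degree $\tilde O(1)$. Call a set *scattered* if its agents are at pairwise distance greater than $k$ in $K$.

Suppose the next set $T$ is scattered. An *extension* of $T$ is a $k$-set $S$ with $2\le|S\cap T|<k$ such that all pairs of $S$ not contained in $T$ are edges. Condition on the pairs not contained in $T$. If $T$ has an extension, it cannot be a clique. If it has none, its own pairs are unconstrained. Hence
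$$\Pr(T\text{ is a clique})=\pi_0\Pr(T\text{ has no extension}).\tag{3}$$

Consider extensions with $|S\cap T|=t$ for which $K[S]$ has $j$ components. Then $j\ge t$, and there are $\tilde O(n^{j-t})$ candidates. Each needs at least $\binom k2-\binom{k-j+1}2-\binom t2$ edges outside $K$. Their expected number is thus $\tilde O(n^{-\gamma(j)-\gamma(t)})$. In particular, any scattered set has an extension with probability $\tilde O(n^{-1/3})$. Extensions that are not scattered contribute $\tilde O(n^{-2/3})$, since either $j<k$ or they form a fraction $\tilde O(1/n)$ of the candidates.

A scattered candidate $S$ that needs $e$ edges is an extension with probability between $p^e(1-\tilde O(n^{-1/3}))-\pi_0$ and $p^e$. Indeed, if $S$ has no extension of its own, the only possible constraint on its pairs is that $S$ is not a clique. So the expected number of scattered extensions is $\xi+\tilde O(n^{-2/3})$.

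Two distinct scattered extensions and $T$ form a linked family of three cliques. By Lemma 4.1(a), the expected number of such pairs is $\tilde O(n^{-2/3})$. The Bonferroni inequalities and (3) give
$$\Pr(T\text{ is a clique})=\pi_0\big(1-\xi+\tilde O(n^{-2/3})\big).$$

A set that is not scattered is a clique with probability at most $\pi_0$, and with probability $0$ if it contains an edge of $K$. Declare every clique that we find to be *proposed*. Using extra randomness, also propose sets that are not scattered, so that each is proposed with total conditional probability exactly $\pi_0$. If the degree bound ever fails, continue with independent proposals of probability $\pi=\pi_0(1-\xi)$.

Compare this sequence with independent proposals of probability $\pi$. A step with relative error $\zeta$ contributes $O(\pi\zeta^2)$ to the relative entropy. We have $\pi=\tilde O(n^{1-k})$, and only $\tilde O(n^{k-1})$ sets are not scattered. The total relative entropy is therefore
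$$\tilde O(n\cdot n^{-4/3})+\tilde O(n^{-2/3})=o(1).$$
By Pinsker's inequality, the two sequences can be coupled to agree whp. Independent proposals satisfy the degree bound whp, so that bound holds throughout whp.

Independent proposals with their marks have density $\pi c^{-k}/\pi_0=\omega$ on $[0,\Lambda]^k$. They can be replaced by a Poisson process at a further cost $o(1)$, and whp this process has no point on a set in $\mathcal C$. Add the remaining hyperedges of $\Pi$ independently.

Finally, a proposed set that is not a clique was not scattered. It therefore closes an incidence cycle with at most $k$ earlier pieces. By Lemma 4.3, none of these is a cluster and there is no second cycle. So the set is doubtful. ∎

### 4.3 Recursion on a tree

Let $\mathbb T$ be the following random rooted hypertree. The child hyperedges of each agent have rank vectors that form a unit Poisson process on $(0,\infty)^k$, and each brings $k-1$ new agents.

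Assign values $o(v)$ to the agents at depth $d$. Above that depth, use the recursion of Lemma 3.1:
$$o(v)=\min\{r_v(T): T\text{ is a child hyperedge of }v,\ r_w(T)<o(w)\text{ for all }w\in T\setminus\{v\}\}.$$
If the children's values are independent and identically distributed with mean $t$, then $o(v)$ is exponential with rate $t^{k-1}$.

Fix $\eta>0$. Run the recursion twice, from the two coordinates of independent standard pairs at depth $d$. Conditional on $\mathbb T$, let $f_d$ be the probability that the root's value is below $\eta$ in the first run. Let $g_d$ be the probability that this happens in both runs.

**Lemma 4.5.** *As $d\to\infty$, $f_d$ converges almost surely to a strictly positive limit, and $g_d-f_d^2\to0$ in probability.*

*Proof.* Suppose the children have pairs of values with means $1$ and with expected minimum $t$. The parent's pair then has the form of a standard pair with $t^{k-1}$ in place of $\sigma$. Its expected minimum is $1/(2-t^{k-1})$.

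So the law of a standard pair is preserved. Starting instead from independent coordinates, the values of $t$ increase from $1/2$ to $q$. Consequently
$$\mathbb Ef_d^2\to\Pr(z,z'<\eta)=\mathbb Eg_d .$$
Given the variables $E_0$ at depth $d$, the two runs are independent and identically distributed. Jensen's inequality gives $g_d\ge f_d^2$, and the second claim follows.

For fixed $r$, the probability $\Pr(o(v)>r\mid\mathbb T)$ is a bounded martingale in $d$ with mean $e^{-r}$. Hence the conditional law of $o(v)$ converges almost surely to a random probability measure. By dominated convergence, its survival function satisfies
$$H_v(r)=\prod_{T:\,r_v(T)\le r}\Big(1-\prod_{w\in T\setminus\{v\}}H_w(r_w(T))\Big).$$
The inner products have expected sum $r$. So $H_v(r)=0$ exactly when some inner product is $1$, and $H_v(r)=1$ exactly when all are $0$.

Let $t_-\le1\le t_+\le\infty$ be the expected lower and upper endpoints of the support of this measure. The last observation shows that these endpoints are exponential with rates $t_+^{k-1}$ and $t_-^{k-1}$ respectively, allowing rates $0$ and $\infty$. Thus $t_-=t_-^{(k-1)^2}$. Since $k\ge3$, it follows that $t_-\in\{0,1\}$.

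If $t_-=1$, then $t_+=1$ and the measure is almost surely a point mass. Then $\lim f_d\in\{0,1\}$, which contradicts $\Pr(z,z'<\eta)<\Pr(z<\eta)$. So $t_-=0$, and the limit of $f_d$ is positive almost surely. ∎

### 4.4 Existence of a stable partition

Call a partition *$(S_0,\eta)$-safe* if:

- it consists of members of $\mathcal C\cup\Pi$ of height at most $\Lambda$;
- it uses no doubtful hyperedge of $\Pi$;
- no member of $\mathcal C\cup\Pi$ blocks it; and
- every agent of $S_0$ has rank below $\eta$.

Let $Y^*$ count all low cycles of $\Pi$. In the next lemma it is essential that $L$ and $h$ do not depend on $S_0$ or $\eta$.

**Lemma 4.6.** *For every $\varepsilon>0$ there are $L$ and $h$ such that, for every fixed $\eta>0$ and every set $S_0$ of bounded size,*
$$\Pr\big(Y^*=0\text{ and there is no }(S_0,\eta)\text{-safe partition}\big)\le\varepsilon e^{-\mu_0}+o(1).$$

*Proof.* It suffices to prove the bound with an absolute constant times $\varepsilon$. By Lemmas 3.4 and 3.5, we can choose $L\ge k+1$ and $h$ with
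$$\kappa(h)\le\varepsilon,\qquad(1-\rho)e^{\mu_2-2\mu_1+\mu_0}\ge1-\varepsilon.\tag{4}$$
Take $h_1,K_1,\eta_1$ from Lemma 4.2, and assume without loss of generality that $\eta\le\eta_1$. Set aside the wild clusters of level at most $h_1$. Let $S$ consist of their agents and $S_0$. Constants $d$ and $R$ will be chosen below.

*The network.* Reveal the neighbourhoods of depth $d$ of the agents of $S$ in $\Pi_\Lambda$. Start with $\Sigma$ equal to the set of agents in these neighbourhoods and in the remaining clusters. Repeatedly reveal the hyperedges of $\Pi_\Lambda$ with at least two ends in $\Sigma$, and add their agents to $\Sigma$, until no new one appears. Let $\mathcal H$ consist of the revealed hyperedges and the cliques of height at most $\Lambda$ in the remaining clusters.

Lemma 4.3 determines the outcome whp. The neighbourhoods are disjoint hypertrees. Neither they nor the remaining wild clusters become joined to anything else. Each added hyperedge merges distinct components containing tame clusters. By induction, each such component is an acyclic family of at most three clusters and two hyperedges. Moreover, $\Omega(n^{2/k})$ switches remain components on their own.

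The hypertrees and the remaining wild clusters form the exceptional cell, which has size $\tilde O(1)$ whp. The other components are the other cells. Every special agent is a port, except for the hypertree agents at depth less than $d$. Given what has been revealed, the rest of $\Pi_\Lambda$ is exactly the random part of this network up to height $\Lambda$.

*The rules.* In a bounded cell, replace each piece by a star centred at an agent common to its coalitions. Lemma 3.1 then supplies a local solution for every input. On a wild cluster, choose a local solution if one exists. On a hypertree, use Lemma 3.1, provided that all values $o(v)$ are finite and the root's value is below $\eta$. In all other cases the rule is undefined.

When all inputs of a switch exceed $1$, either clique alone is a local solution. Divide the switches that form cells into $R$ nearly equal groups. For such inputs, let rule $\varphi_j$ choose the second clique in group $j$ and the first clique in the other groups. Otherwise the rules agree. Two different rules leave the same ports uncovered with probability $e^{-\Omega(n^{2/k})}$, uniformly over the inputs in Lemma 3.3(b).

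*The values $W_1$ and $W_2$.* Exploring generation by generation couples the hypertrees whp with independent copies of $\mathbb T$, truncated at depth $d$ and height $\Lambda$. In $\mathbb T$, the value of a given agent is attained above height $\Lambda$ with probability $\Lambda^{O(1)}e^{-\Lambda}$. The truncated tree has expected size $\tilde O(1)$. So truncation changes $f_d$ and $g_d$ by $o(1)$ in probability.

By Lemmas 4.2 and 4.5, we can therefore fix $d$ and $\zeta>0$ so that
$$W_1\ge\zeta,\qquad W_2\le(1+O(\varepsilon))W_1^2\tag{5}$$
with probability $1-O(\varepsilon)-o(1)$ over the revealed information.

*The second moment.* Condition on revealed information that satisfies (5) and Lemma 4.2(a). Let $X=\sum_{j\le R}X_{\varphi_j}$. Let $X^\circ\le X$ count only the solutions with all ranks at most $\Lambda$ and no doubtful hyperedge. Lemmas 3.3 and 3.5 give
$$\mathbb E[X^\circ;Y=0]\ge(1-\varepsilon)RW_1e^{-\mu_1}-o(1),$$
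$$\mathbb E[X^2;Y=0]\le R+\frac{R^2W_2e^{-\mu_2}}{1-\rho}+o(1).$$
Choose $R\ge e^{\mu_2}/(\varepsilon\zeta^2)$. The Cauchy–Schwarz inequality, (4) and (5) give
$$\Pr(X^\circ>0,\ Y=0)\ge(1-O(\varepsilon))e^{-\mu_0}-o(1).$$
For every network, $\Pr(Y=0)=e^{-\mu_0}+o(1)$. Averaging over the revealed information, the event that $Y=0$ but this construction fails has probability $O(\varepsilon)e^{-\mu_0}+o(1)$.

By Lemma 4.3, whp no cycle of $\Pi_\Lambda$ of length at most $L$ meets $\Sigma$. Then $Y=Y^*$, and the two meanings of doubtful agree up to height $\Lambda$. A partition counted by $X^\circ$ is not blocked by anything of height above $\Lambda$. Nor is it blocked by a clique that we set aside, since that clique has height above $\eta$ while all its agents receive ranks below $\eta$. The partition is therefore safe. ∎

It remains to remove the condition that there are no low cycles.

**Theorem 4.7.** *Fix $k\ge3$, and draw all valuations independently from a fixed regular distribution. As $n\to\infty$ through multiples of $k$, whp there is a stable partition into coalitions of size $k$. In particular, whp there is a partition that is both j-envy-free and wj-envy-free.*

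*Proof.* Fix $\varepsilon>0$ and take $L,h$ from Lemma 4.6. Choose $\eta>0$ so that the expected number of low cycles containing a hyperedge of height at most $\eta$ is at most $\varepsilon$. Choose $J$ with $\Pr(Y^*>J)\le\varepsilon$. By Lemma 4.3, whp all cycles of $\Pi_\Lambda$ of length at most $L$ are disjoint.

Delete the hyperedges of the low cycles from $\Pi$, and call the result $\Pi^-$. It has no low cycle. Let $S_0$ be the set of agents in the deleted cycles. Consider the event that there were exactly $j$ low cycles, all disjoint, and that $(\mathcal C,\Pi^-)$ has no $(S_0,\eta)$-safe partition. By the Mecke formula, applied to the deleted hyperedges, and Lemma 4.6, its probability is at most
$$\frac{\mu_0^j}{j!}\,\varepsilon e^{-\mu_0}+o(1).$$
The sum over $j\le J$ is at most $\varepsilon+o(1)$.

Hence, with probability at least $1-3\varepsilon-o(1)$, a safe partition exists for $\Pi^-$ and every deleted hyperedge has height above $\eta$. No deleted hyperedge blocks this partition, since all agents of $S_0$ have ranks below $\eta$. As short cycles are disjoint, restoring the deleted hyperedges makes no member of the partition doubtful.

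By Lemma 4.4, whp its members are coalitions of the game with their true ranks, and no coalition of height at most $\Lambda$ blocks it. A coalition of greater height cannot block it either. So the partition is stable. Since $\varepsilon$ was arbitrary, the first statement follows.

Stable partitions are j-envy-free. Almost surely no two valuations are equal, and then wj-envy and j-envy coincide. ∎

The model of [11] has integer valuations. Theorems 2.1 and 4.7 also hold for independent valuations uniform on $\{1,\dots,Z\}$ with $Z\ge n^{2k}$. To see this, scale and round uniform real valuations. There are at most $n^{2k-1}$ comparisons between an agent's coalitions, and each changes with probability $O(1/Z)$.

## 5 Conclusion

For independent valuations from a regular distribution and every fixed $k\ge3$, we have determined the limiting probabilities of the three kinds of partition considered in [11]. They are $0$ for envy-freeness and $1$ for weakly justified and justified envy-freeness. Even a stable partition exists whp, in contrast with the case of pairs.

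Several questions remain. Can a stable partition of a random ASHG be found in polynomial time? Does Theorem 4.7 hold for symmetric valuations? In that case the ranks within one coalition are dependent, and Lemma 3.2 no longer applies. Distributions that are unbounded above, such as the normal distribution, are also outside our proof. Finally, it would be interesting to find the exact limiting probability in Theorem 3.6, if the limit exists.

## Appendix A Proof of Lemma 3.3

Put $\delta=n^{-1/2+1/(k+2)}$. Then $|\Sigma|=o(\delta n)$ and $\delta|\Sigma|=O(n^{0.37})$. Write $s=u+\alpha$ and $s'=u+\beta$.

In the experiment, $V=V^0+V^1$, where $V^0$ comes from the ordinary hyperedges and $V^1$ from the ports. These are independent, $\|V^1\|=O(|\Sigma|)$, and
$$\mathbb EV^0=n\Psi,\qquad\Psi=\big(s^k,\ s'^k,\ u(s^{k-1}+s'^{k-1}-u^{k-1})\big).$$
We use the maximum norm and write $\mathbf1=(1,1,1)$.

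**Parameters with $\|\Psi-\mathbf1\|>\delta$.** The mean number of ordinary hyperedges with an $A$-end is at most $n\alpha s^{k-1}$. The offer attaining $z_v$ has an $A$-end with probability at most $k\alpha/s$. The corresponding bounds hold for $B$. Comparing the three exponential arrival times shows that both events occur at one port with probability at most $2k^2\alpha\beta/(ss')$.

Single out one hyperedge or offer with an $A$-end and one with a $B$-end. By the Mecke formula, the integrand of (1) is at most
$$n^{O(1)}u^{-3}(1+s+s')^{2k}\,Q,\qquad Q=\Pr(\|V^0-n\mathbf1\|\le\delta n/2).$$
Each coordinate of $V^0$ is compound Poisson with jumps at most $k$. Chernoff bounds give:

- $Q\le e^{-\Omega(n\delta^2)}$;
- $Q\le e^{-\Omega(n\max(s,s')^k)}$ if $\max(s,s')\ge2$;
- $Q\le\big(O(u(s+s')^{k-1})\big)^{n/(2k)}$.

The second bound controls large parameters and the third controls the factor $u^{-3}$. So this region contributes a superpolynomially small amount. The same argument covers the degenerate integrals.

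In the remaining region, $s,s'=1+O(\delta)$ and $u^k-2u+1=O(\delta)$. Both positive roots are simple, so either $u=1+O(\delta)$ or $u=q+O(\delta)$. Only the first is possible when $\alpha\beta=0$.

**Parameters with $u=1+O(\delta)$ and $\epsilon=\alpha+\beta>0$.** Here $\epsilon=O(\delta)$. Let $J$ count the ordinary hyperedges with exactly one end outside $U$. It is Poisson with mean $nu^{k-1}\epsilon$. Let $J'$ count the selected hyperedges and offers with at least two ends outside $U$.

Consider $2V_3-V_1-V_2$, which vanishes on $\mathcal E$. A hyperedge counted by $J$ contributes $k-2\ge1$. One counted by $J'$ contributes at least $-k$. All other contributions are nonnegative, again because $k\ge3$. So $J\le kJ'$ on $\mathcal E$.

Put $\theta=\epsilon^{1/(k+1)}$, so that $\theta^{-k}\epsilon=\theta$. The indicator of $J\le kJ'$ is at most $\theta^{J-kJ'}$. By independence over types and ports,
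$$\mathbb E\theta^{J-kJ'}\le\exp\big(-(1-\theta)nu^{k-1}\epsilon+O(\theta^{-k}n\epsilon^2)\big)\le e^{-n\epsilon/2}.$$
Tilt the law by $\theta^{J-kJ'}$. Ordinary hyperedges with an $A$-end now have mean $O(n\theta\alpha)$, and each port supplies an $A$-end with probability $O(\alpha)$. The same holds for $B$, and a port supplies both with probability $O(\alpha\beta)$. Hence
$$\mathbb E[ab;\,J\le kJ']=O\big(\alpha\beta(n\theta+|\Sigma|)^2e^{-n\epsilon/2}\big).$$

The number of ordinary hyperedges in $U^k$ is independent of these variables and is Poisson with mean $\Theta(n)$. Requiring $V_1=m$ therefore gives a further factor $O(n^{-1/2})$. Integrating (1) yields
$$O\Big(\delta\sqrt n\,\big(n^{-1/(k+1)}+|\Sigma|/n\big)^2\Big).$$
If exactly one of $\alpha,\beta$ is zero, the same calculation gives the first power in place of the square. Both bounds are $o(1)$, since $\delta\sqrt n=n^{1/(k+2)}$.

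**Parameters with $u=q+O(\delta)$.** Across this region, the law of the ranks and types of a port's best offers changes by $O(\delta)$ in total variation. So the probability that both rules are defined is $W_2+o(1)$. Also $\mathbb EV^1$ changes by only $O(\delta|\Sigma|)+\tilde O(1)$.

By Hoeffding's inequality over the cells, there is a vector $g$, independent of the parameters, with $\|V^1-g\|\le n^{0.4}$ except with superpolynomially small probability. Similarly, we may assume that every $h_t$ is within $n^{2/3}$ of $\lambda_t$. Then $a\sim n\alpha$ and $b\sim n\beta$, so
$$\frac{mab}{u\alpha\beta}=(1+o(1))\frac{n^3}{q}.$$
We may also restrict to the window $\|n\Psi+g-m\mathbf1\|\le\sqrt n\log n$. It lies inside the region and has volume $\tilde O(n^{-3/2})$.

The jumps of $V^0$ generate the lattice $k\mathbb Z\times k\mathbb Z\times\mathbb Z$, of index $k^2$. When both rules are defined, $m\mathbf1-V^1$ lies in this lattice. Indeed, the number of uncovered ports is congruent to $|\Sigma|$ modulo $k$, each contributes $k-1$ ends, and $k$ divides $n$.

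All the means $\lambda_t$ are $\Theta(n)$. The lattice local limit theorem [3] states that $V^0$ takes any given lattice value with probability $k^2$ times the corresponding Gaussian density, up to a uniform error $O(n^{-2})$. This error integrates to $o(1)$ in (1). Within the window, replacing $V^1$ by $g$ and fixing the covariance changes the density by a factor $1+o(1)$.

The map $(u,s,s')\mapsto n\Psi$ is injective here, with Jacobian $(1+o(1))n^3k^2(2-kq^{k-1})$. Changing variables, the Gaussian density integrates to $1-o(1)$. The region therefore contributes
$$\frac{n^3}{q}\cdot\frac{k^2\,W_2}{n^3k^2(2-kq^{k-1})}+o(1)=\frac{W_2}{1-\rho}+o(1).$$
This proves (c).

**Parameters with $\alpha=\beta=0$.** Only $u=1+O(\delta)$ matters. On $\mathcal E$ the two selections coincide, so both rules leave the same ports uncovered.

Repeat the preceding argument in one dimension. The lattice is $k\mathbb Z$, the mean $nu^k$ has derivative $(1+o(1))kn$, and the prefactor is $m/u\sim n$. These factors cancel. Up to $o(1)$, the integral is thus an average over the window of the probability that both rules are defined and leave the same ports uncovered. This gives (b), and for $\varphi=\psi$ it gives $W_1+o(1)$. An input above $\Lambda$ has superpolynomially small probability, which completes (a). ∎
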